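# Decentralized SGD Converges Without Bounded Heterogeneity but Loses Its Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD and its special case Local SGD are basic algorithms for learning from data held by many nodes. Their non-convex analyses rely on a global condition on the local objectives, such as bounded gradients, bounded data heterogeneity, or a lower bound on each local loss, and some such condition is commonly regarded as necessary. This paper determines how the unmodified algorithms behave without one. Assuming only smooth local objectives, bounded gradient noise, and an average objective that is bounded below, we prove almost sure convergence under every nonincreasing Robbins–Monro step-size schedule. With $n$ nodes, $T$ iterations, and mixing time $\tau$, a tuned step size attains the classical rate with heterogeneity measured only at the initial point, plus one new term $L\Delta\sqrt{\tau/T}$. We prove that this term is unavoidable, even with time-varying step sizes. It does not decrease with $n$, so linear speedup fails in the worst case however long the algorithm runs. We also show that step sizes of order $1/(L\sqrt{\tau t})$ mark the boundary between convergence and divergence.

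## 1 Introduction

In decentralized learning, a network of nodes trains a shared model while each node keeps its own data. Communication is slow, so the local models agree only approximately. The data are heterogeneous, so local gradient steps keep pulling these models apart.

Decentralized SGD (DSGD) alternates a local stochastic gradient step with averaging over neighbors (Nedić & Ozdaglar, 2009; Lian et al., 2017). Averaging over all nodes once every $K$ steps gives Local SGD, also called FedAvg (McMahan et al., 2017; Stich, 2019). The central guarantee for both is *linear speedup*: after a transient period, the squared gradient norm decays as $1/\sqrt{nT}$, as if all samples were processed centrally.

For non-convex objectives, this guarantee is proved under conditions that restrict the local objectives on the whole space. The usual way to avoid them is to change the algorithm, by adding gradient tracking, control variates, or momentum. The plain algorithm is often described as needing a heterogeneity condition in order to converge; see Armacki et al. (2026, Appendix D) for a recent statement. This leaves two questions. Does DSGD converge on every smooth problem? If it does, at what rate?

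### 1.1 Main results and contributions

We answer both questions. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\tau$ the mixing time of the network.

First, on the positive side:

- DSGD satisfies the classical convergence inequality with heterogeneity evaluated *only at the initial point*, under an explicit condition on the step sizes (Theorem 1). Tuning the step size gives the classical rate plus $L\Delta\sqrt{\tau/T}$ (Corollary 2).
- Under every nonincreasing schedule with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, the gradient tends to zero almost surely (Theorem 3). No boundedness of the iterates is assumed.

Second, on the negative side:

- The new term is tight for Local SGD and for fixed networks such as rings, tori, and hypercubes (Theorem 4). The lower bound covers broad classes of schedules and applies to the best averaged iterate.
- Step sizes that exceed $1/(L\sqrt{\tau t})$ by a constant factor can drive the objective to infinity, even when they tend to zero (Theorem 5).

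**Table 1.** Non-convex guarantees for unmodified DSGD and Local SGD. The heterogeneity $h(x)$ is defined in (1), and $\zeta_0=h(x^0)$. Terms that are already present for identical local objectives are omitted.

| Reference | Condition beyond Assumptions 1–3 | Effect of heterogeneity |
|---|---|---|
| Koloskova et al. (2020) | $h^2\le\zeta^2+B\lVert\nabla f\rVert^2$ everywhere | $(L\Delta\zeta\tau/T)^{2/3}+L\Delta\tau\sqrt B/T$ |
| Huang et al. (2023), FedAvg | each $f_i$ bounded below | depends on $\inf f-\frac1n\sum_i\inf f_i$ |
| **Corollary 2** (upper bound) | none | $(L\Delta\zeta_0\tau/T)^{2/3}+L\Delta\sqrt{\tau/T}$ |
| **Theorem 4** (lower bound) | none | the same, capped at the trivial bound $L\Delta$ |

### 1.2 Related work

**Plain algorithms with heterogeneous data.** The closest upper bound is the unified analysis of Koloskova et al. (2020), whose descent and consensus framework we follow. Takezawa et al. (2026) sharpen the dependence on the topology. Zeng & Yin (2018) treat deterministic decentralized gradient descent using coercivity and, for diminishing steps, bounded gradients. Huang et al. (2023) replace bounded heterogeneity by lower bounds on the $f_i$. These still control heterogeneity globally, through $h^2\le2L(f-\frac1n\sum_i\inf f_i)$.

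For convex local objectives, heterogeneity at a minimizer suffices (Khaled et al., 2020), and lower bounds for Local SGD are known (Woodworth et al., 2020; Glasgow et al., 2022). Patel et al. (2026) study bounded second-order heterogeneity.

**Corrected algorithms.** Gradient tracking (Di Lorenzo & Scutari, 2016), D² (Tang et al., 2018), and SCAFFOLD (Karimireddy et al., 2020) cancel heterogeneity with additional state. Cheng et al. (2024) remove the assumption for FedAvg with momentum. From their Appendix B.1 we take the device of bounding local gradients by their initial values plus the accumulated steps of the global model. In their analysis, a separate local learning rate absorbs the resulting term. DSGD has a single step size, and we show that the term then changes the rate.

**Growing variance.** Fazla et al. (2026) study centralized non-convex optimization when the noise grows with the distance from the initial point. Like theirs, our lower bound first leads the iterate along a gentle slope to a region where the problem is hard. The obstacle there is different: ours is deterministic and comes from disagreement between nodes.

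## 2 Problem setup

We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f(x^0)-\inf f\le\Delta<\infty .$$
The individual $f_i$ need not be bounded below. Throughout, $\lesssim$ and $\Theta$ hide absolute constants, and $J=\frac1n\mathbf 1\mathbf 1^\top$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** A query to node $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. The underlying samples are independent across nodes and iterations, and independent of the mixing matrices.

**Assumption 3 (Mixing).** The matrices $W_0,W_1,\dots$ are independent and doubly stochastic. For some integer $\tau\ge1$, all $t$, and all $u\perp\mathbf 1$,
$$\mathbb E\|W_{t+\tau-1}\cdots W_tu\|^2\le\tfrac14\|u\|^2 .$$

A fixed matrix with $\|W-J\|=1-\rho<1$ satisfies Assumption 3 with $\tau=\lceil1/\rho\rceil$. Local SGD has $W_t=J$ when $K$ divides $t+1$ and $W_t=I$ otherwise, so it satisfies the assumption with $\tau=K$.

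The heterogeneity at $x$ is
$$h(x):=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\Big)^{1/2}.\tag{1}$$
We state our bounds in terms of any $\zeta\ge0$ and $\delta\in[0,L]$ such that
$$h(x)\le\zeta+\delta\|x-x^0\|\qquad\text{for all }x.\tag{2}$$
Inequality (2) places no restriction on the problem. By Lemma 6, **it always holds with $\zeta=\zeta_0:=h(x^0)$ and $\delta=L$.** Bounded heterogeneity is the special case $\delta=0$.

## 3 Convergence without bounded heterogeneity

This section gives a finite-time bound and an almost sure convergence theorem.

### 3.1 Finite horizon

**Algorithm.** All nodes start from $x_i^0=x^0$. At iteration $t$, node $j$ draws a stochastic gradient $g_j^t$ at $x_j^t$, and
$$x_i^{t+1}=\sum_{j=1}^n(W_t)_{ij}\big(x_j^t-\gamma_tg_j^t\big),\qquad\gamma_t>0 .$$
We write $\bar x^t=\frac1n\sum_ix_i^t$.

**Convergence property.** The relevant feature of a schedule is
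$$H:=\max_{0\le t<T}\Big(\sum_{s=0}^t\gamma_s\Big)\Big(\sum_{s=t}^{T-1}\gamma_s^3\Big).$$

**Theorem 1.** *Under Assumptions 1–3, let the step sizes be nonincreasing, with $\gamma_0\le1/(8L\tau)$ and $256L^2\delta^2\tau^2H\le1$. Then*
$$\sum_{t<T}\gamma_t\,\mathbb E\|\nabla f(\bar x^t)\|^2\le2\Delta+\frac{2L\sigma^2}{n}\sum_{t<T}\gamma_t^2+11L^2(2\tau^2\zeta^2+\tau\sigma^2)\sum_{t<T}\gamma_t^3 .$$
*With the right side multiplied by $12$, the bound also holds for $\frac1n\sum_i\|\nabla f(x_i^t)\|^2$ in place of $\|\nabla f(\bar x^t)\|^2$.*

**Corollary 2.** *Under Assumptions 1–3, the constant step size in (9) gives*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Delta\sqrt{\frac{L\delta\tau}{T}}+\Big(\frac{L\Delta(\zeta\tau+\sigma\sqrt\tau)}{T}\Big)^{2/3}+\frac{L\Delta\tau}{T}.$$

Both are proved in Appendix B.1.

**Comparison with prior works.** For $\delta=0$, Corollary 2 recovers the rate of Koloskova et al. (2020) under bounded heterogeneity. For $(\zeta,\delta)=(\zeta_0,L)$, it applies to every smooth problem and still decays as $T^{-1/2}$.

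**Intuition on the step-size condition.** Moving away from $x^0$ can increase heterogeneity. Heterogeneity separates the nodes, which biases the average gradient, and the bias can move the iterate further. The quantity $H$ measures the gain of this loop. By time $t$, a decrease of $\Delta$ in the objective can carry the iterate a squared distance $\Delta\sum_{s\le t}\gamma_s$. Each unit of squared distance then costs about $L^2\delta^2\tau^2\sum_{s\ge t}\gamma_s^3$ in the descent inequality. A weighted Hardy inequality shows that it is enough to control this product at each $t$ separately.

### 3.2 Diminishing step sizes

With square-summable steps, no problem constant needs to be known.

**Theorem 3.** *Under Assumptions 1–3, let $\gamma_t$ be nonincreasing with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Then, almost surely, $\nabla f(\bar x^t)\to0$ and $f(\bar x^t)$ converges to a finite limit. Moreover, $\mathbb E\|x_i^t-\bar x^t\|^2\to0$ for every $i$.*

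The proof is in Appendix B.2.

**The schedule $c/\sqrt t$.** Let $\gamma_t=\min\{1/(8L\tau),\,c/\sqrt{t+1}\}$. The two factors in $H$ are at most $2c\sqrt{t+1}$ and $3c^3/\sqrt{t+1}$, so $H\le6c^4$ for every $T$. If $c\le1/(7L\sqrt\tau)$, Theorem 1 therefore applies to every smooth problem. The weighted average of the expected squared gradient norms is then $O(\log T/\sqrt T)$ as $T\to\infty$.

## 4 The price of unbounded heterogeneity

This section shows that the new term and the restriction on the step sizes are both necessary.

### 4.1 A matching lower bound

We consider two settings, each with step sizes in $(0,2/L]$.

- **(L) Local SGD.** Here $n$ is even, $K\ge2$, and $T=KR$. Within each round of $K$ steps, no step size exceeds $3/4$ of their sum. The schedule is otherwise arbitrary.
- **(G) Fixed gossip matrix.** Here $W_t=W$, the schedule is nonincreasing, and $R:=\rho T$. We require $Wv=(1-\rho)v$ for some $\rho\in(0,\frac12]$ and $v\in[-1,1]^n$ having at least $n/5$ entries $\ge\frac12$ and at least $n/5$ entries $\le-\frac12$.

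The vector in (G) exists for every eigenvalue in $[\frac12,1)$ whenever $W$ is symmetric and $W_{ij}$ depends only on $i-j$ in a finite abelian group. This includes rings, tori, and hypercubes. Indeed, take the real part of a corresponding character. The character takes all $m$-th roots of unity equally often, for some $m\ge2$. The case $m=2$ is immediate, and for $m\ge3$ any closed arc of length $2\pi/3$ contains at least $\lfloor m/3\rfloor\ge m/5$ roots.

**Theorem 4.** *Fix $L,\Delta>0$ and any schedule in setting (L) or (G). There are one-dimensional problems with exact gradients, $L$-smooth $f_i$, and initial gap at most $\Delta$ with the following properties.*

*(a) If $L/R\le\delta\le L$, there is one with $h(x)\le\delta|x-x^0|$ and*
$$\min_{t\le T}|f'(\bar x^t)|^2\ge10^{-6}\,\Delta\sqrt{L\delta/R}.$$

*(b) If $\zeta^2\ge L\Delta/R$, there is one with $h(x)\le\zeta$ and*
$$\min_{t\le T}|f'(\bar x^t)|^2\ge10^{-6}\min\big\{L\Delta,\ (L\Delta\zeta/R)^{2/3}\big\}.$$

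The proof is in Appendix C.1. The lower limits on $\delta$ and $\zeta$ say that the corresponding term of the rate is at least $L\Delta/R$. The hard problems have convex $f$, and the $f_i$ can be taken nonnegative.

**The worst-case rate.** Suppose $\tau=\Theta(T/R)$. This holds in (L), and it holds in (G) when $\|W-J\|=1-\rho$. Consider all problems satisfying Assumptions 1–2 with $h(x^0)\le\zeta_0$, and tune the schedule for the worst case. For exact gradients and $T\ge\tau$, Corollary 2, Theorem 4, and the trivial bound $\|\nabla f(x^0)\|^2\le2L\Delta$ give the squared gradient norm
$$\Theta\Big(\min\Big\{L\Delta,\ \ L\Delta\sqrt{\tau/T}+(L\Delta\zeta_0\tau/T)^{2/3}\Big\}\Big).$$

With noise, Arjevani et al. (2023) show that in sufficiently high dimension, every algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ stochastic gradients to guarantee $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, provided $\varepsilon$ is at most a small constant times $\sqrt{L\Delta}$. DSGD uses $nT$ of them. Hence, for all sufficiently large $T$, its worst-case expected squared gradient norm is
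$$\Theta\Big(\sqrt{\frac{L\Delta\sigma^2}{nT}}+L\Delta\sqrt{\frac{\tau}{T}}\Big).$$
We do not prove a matching lower bound for the term $(L\Delta\sigma\sqrt\tau/T)^{2/3}$. It is of lower order in $T$ and already appears under bounded heterogeneity.

**Failure of linear speedup.** The two leading terms decay at the same rate, so the network term is not transient. Increasing $n$ beyond $\sigma^2/(L\Delta\tau)$ improves the worst-case guarantee by at most a constant factor. On a ring, $\tau=\Theta(n^2)$ and the second term is $L\Delta\,n/\sqrt T$, which grows with $n$. The hard problem depends on $T$, as usual for worst-case bounds. The conclusion is that no transient time depending only on $n,\tau,L,\Delta,\sigma,\zeta_0$ guarantees linear speedup.

**Comparison with corrected algorithms.** Under Assumptions 1–2, FedAvg with momentum attains $O(\sqrt{L\Delta\sigma^2/(nKR)}+L\Delta/R)$ (Cheng et al., 2024, Theorem 1). With exact gradients and $\zeta_0=0$, it reaches gradient norm $\varepsilon$ in $O(L\Delta/\varepsilon^2)$ rounds, whereas Local SGD needs $\Theta(L^2\Delta^2/\varepsilon^4)$.

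**Scope of the schedules.** Some restriction on the schedule is needed. If only one step per round is nonzero, Local SGD becomes centralized minibatch SGD. A constant step above $2/L$ already diverges on a quadratic, so no constant step size escapes the lower bound.

**Intuition on the lower bound.** The nodes first descend together, until heterogeneity has built up and splits them into two groups. In setting (G), the leading group supplies the downhill force only to the left of a certain point, and the trailing group supplies it only to the right. When the groups straddle this point, neither pushes. The average is then stuck, although $f$ has the same slope as before.

### 4.2 Divergence under slowly decaying step sizes

Under bounded heterogeneity, Theorem 1 gives convergence for step sizes that decay arbitrarily slowly. This fails in general.

**Theorem 5.** *Consider Local SGD with $n$ even and $K\ge2$. Alternatively, consider a fixed $W$ with an eigenvector in $\{\pm1\}^n$ of eigenvalue $1-\rho\in[\frac12,1)$, and put $K=1+\lfloor1/(2\rho)\rfloor$. Suppose $\gamma_t\le2/L$ for all $t$, and*
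$$\gamma_t\ge\frac{16}{L\sqrt{K(t+1)}}\quad\text{for all large }t.$$
*Then there are one-dimensional $L$-smooth $f_i$, with convex and coercive average, and an initial point such that DSGD with exact gradients has $|f'(\bar x^t)|=1$ for all $t$ and $f(\bar x^t)\to\infty$.*

The proof is in Appendix C.2. On these networks, steps of order $t^{-a}$ thus converge on every smooth problem for $a\in(\frac12,1]$ and diverge on some problem for $a<\frac12$. At $a=\frac12$, the critical constant is of order $1/(L\sqrt\tau)$ when $\tau=\Theta(K)$.

## 5 Conclusion

DSGD and Local SGD converge on smooth non-convex problems without any heterogeneity assumption. Dropping the assumption adds a term of order exactly $L\Delta\sqrt{\tau/T}$ to the worst-case rate, and it makes $t^{-1/2}$ the slowest safe polynomial decay of the step size. The assumption is therefore unnecessary for convergence, but a uniform guarantee of linear speedup does not survive its removal.

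## A Preliminaries of proofs

Let $X^t$, $\nabla F(X^t)$, and $\Xi^t$ be the $n\times d$ matrices with rows $x_i^t$, $\nabla f_i(x_i^t)$, and $g_i^t-\nabla f_i(x_i^t)$. Let $\bar g^t$ and $\bar\xi^t$ be the row averages of the last two, so that
$$\bar x^{t+1}=\bar x^t-\gamma_t(\bar g^t+\bar\xi^t).$$
Write $|Z|^2=\frac1n\|Z\|_F^2$, $\Pi=I-J$, and $Y^t=\Pi X^t$. Each $W_t$ commutes with $\Pi$ and has spectral norm at most one. Define
$$y_t^2=\mathbb E|Y^t|^2,\qquad r_t^2=\mathbb E\|\bar x^t-x^0\|^2,\qquad\alpha_t^2=\mathbb E\|\bar g^t\|^2,\qquad\Gamma_t=\sum_{s\le t}\gamma_s .$$
These are finite for each $t$, because the gradients grow at most linearly. With sums over $0\le t<T$, set
$$\mathcal A=\sum\gamma_t\alpha_t^2,\qquad\mathcal C=\sum\gamma_ty_t^2,\qquad\mathcal D=\sum\gamma_t^3r_t^2,\qquad S_k=\sum\gamma_t^k .$$

**Lemma 6.** *Under Assumption 1, $h$ is $L$-Lipschitz.*

*Proof.* We have $h(x)=|\Pi\nabla F(\mathbf 1x^\top)|$, and $\Pi$ is an orthogonal projection. Hence $|h(x)-h(x')|\le|\nabla F(\mathbf 1x^\top)-\nabla F(\mathbf 1x'^\top)|\le L\|x-x'\|$. ∎

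The next lemma is a discrete form of the weighted Hardy inequality (Muckenhoupt, 1972).

**Lemma 7.** *Let $u_t\ge0$ and $Q_t=\sum_{s=t}^{T-1}u_s$. If $\Gamma_tQ_t\le H'$ for all $t<T$, then*
$$\sum_{t<T}u_t\Big(\sum_{s\le t}\gamma_s\alpha_s\Big)^2\le4H'\mathcal A .$$

*Proof.* We use $(p-q)/\sqrt p\le2(\sqrt p-\sqrt q)$ for $0\le q\le p$ and $p>0$. It gives $\sum_{s\le t}\gamma_s\Gamma_s^{-1/2}\le2\Gamma_t^{1/2}$, so by Cauchy–Schwarz,
$$\Big(\sum_{s\le t}\gamma_s\alpha_s\Big)^2\le2\Gamma_t^{1/2}\sum_{s\le t}\gamma_s\Gamma_s^{1/2}\alpha_s^2 .$$
Omitting terms with $u_t=0$, it also gives
$$\sum_{t\ge s}u_t\Gamma_t^{1/2}\le\sqrt{H'}\sum_{t\ge s}u_tQ_t^{-1/2}\le2\sqrt{H'Q_s}.$$
After exchanging the order of summation, the left side of the claim is at most $4\sum_s\gamma_s\alpha_s^2\sqrt{H'\Gamma_sQ_s}\le4H'\mathcal A$. ∎

The lower bounds use a comparison principle. Inequalities between vectors are entrywise.

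**Lemma 8.** *Let $d=1$, let each $f_i$ be $(L/2)$-smooth, and let $\gamma_t\le2/L$. Then the map $X\mapsto W_t(X-\gamma_t\nabla F(X))$ preserves order.*

*Proof.* Each map $x\mapsto x-\gamma_tf_i'(x)$ is nondecreasing, and $W_t$ has nonnegative entries. ∎

## B Convergence without bounded heterogeneity

### B.1 Finite horizon

Let $\mathbb E_t$ denote expectation given everything before iteration $t$.

**Lemma 9 (Descent).** *For all $t$,*
$$\gamma_t\|\nabla f(\bar x^t)\|^2+\gamma_t(1-L\gamma_t)\|\bar g^t\|^2\le2\big(f(\bar x^t)-\mathbb E_tf(\bar x^{t+1})\big)+\gamma_tL^2|Y^t|^2+\frac{L\gamma_t^2\sigma^2}{n}.\tag{3}$$

*Proof.* Smoothness and Assumption 2 give
$$\mathbb E_tf(\bar x^{t+1})\le f(\bar x^t)-\gamma_t\langle\nabla f(\bar x^t),\bar g^t\rangle+\tfrac12L\gamma_t^2\big(\|\bar g^t\|^2+\sigma^2/n\big).$$
Now apply $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ and $\|\nabla f(\bar x^t)-\bar g^t\|\le L|Y^t|$. ∎

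**Lemma 10 (Consensus).** *Let $q_j=2^{-\lfloor j/\tau\rfloor}$, so that $\sum_{j\ge1}q_j\le2\tau$. Then*
$$y_t\le\sum_{s<t}q_{t-s}\gamma_s(Ly_s+\zeta+\delta r_s)+\sigma\Big(\sum_{s<t}q_{t-s}\gamma_s^2\Big)^{1/2}.\tag{4}$$
*For nonincreasing step sizes,*
$$\mathcal C\le16\tau^2L^2\sum_{t<T}\gamma_t^3y_t^2+16\tau^2\delta^2\mathcal D+8(2\tau^2\zeta^2+\tau\sigma^2)S_3 .\tag{5}$$

*Proof.* Put $P_{t,s}=W_{t-1}\cdots W_s$. Since $Y^0=0$,
$$Y^t=-\sum_{s<t}\gamma_sP_{t,s}\Pi\nabla F(X^s)-\sum_{s<t}\gamma_sP_{t,s}\Pi\,\Xi^s .$$
The matrix $P_{t,s}$ is independent of $(X^s,\Xi^s)$. Applying Assumption 3 to consecutive blocks gives $\mathbb E|P_{t,s}\Pi Z|^2\le q_{t-s}^2\,\mathbb E|\Pi Z|^2$ for $Z\in\{\nabla F(X^s),\Xi^s\}$.

For the first sum, use Minkowski's inequality, the bound $|\Pi\nabla F(X^s)|\le L|Y^s|+h(\bar x^s)$, and (2). The terms of the second sum are martingale differences conditionally on all mixing matrices, so they are orthogonal. Together with $q_j^2\le q_j$, this proves (4).

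Squaring (4) and applying Cauchy–Schwarz gives
$$y_t^2\le\sum_{s<t}q_{t-s}\gamma_s^2\big[8\tau(L^2y_s^2+\zeta^2+\delta^2r_s^2)+4\sigma^2\big].$$
Multiply by $\gamma_t$, use $\gamma_t\le\gamma_s$, and sum over $t$ to obtain (5). ∎

**Lemma 11 (Distance).** *For all $t\le T$,*
$$r_t^2\le2\Big(\sum_{s<t}\gamma_s\alpha_s\Big)^2+\frac{2\sigma^2S_2}{n},\qquad\text{and}\qquad\mathcal D\le8H\mathcal A+\frac{2\sigma^2S_2S_3}{n}.\tag{6}$$

*Proof.* Write $\bar x^t-x^0=-\sum_{s<t}\gamma_s\bar g^s-\sum_{s<t}\gamma_s\bar\xi^s$. Apply Minkowski's inequality to the first sum and orthogonality to the second. Then use Lemma 7 with $u_t=\gamma_t^3$. ∎

**Proof of Theorem 1.** Let $\mathcal G=\sum_{t<T}\gamma_t\mathbb E\|\nabla f(\bar x^t)\|^2$. Summing (3) and using $L\gamma_t\le\frac18$ gives
$$\mathcal G+\tfrac78\mathcal A\le2\Delta+L^2\mathcal C+L\sigma^2S_2/n.\tag{7}$$
Since $16\tau^2L^2\gamma_t^2\le\frac14$, inequality (5) yields
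$$\mathcal C\le22\tau^2\delta^2\mathcal D+11(2\tau^2\zeta^2+\tau\sigma^2)S_3 .$$

We next bound $S_3$. The indices with $\Gamma_t<1/L$ contribute at most $\gamma_0^2/L$. The remaining indices contribute at most $LH$, by the definition of $H$ at the first of them. Since $\delta\le L$,
$$44L^2\tau^2\delta^2S_3\le44L\big(\tfrac1{64}+\tfrac1{256}\big)\le L .$$
Also $176L^2\tau^2\delta^2H\le\frac{11}{16}$. Inserting (6) therefore gives
$$L^2\mathcal C\le\tfrac{11}{16}\mathcal A+L\sigma^2S_2/n+11L^2(2\tau^2\zeta^2+\tau\sigma^2)S_3 .\tag{8}$$

Let $\mathcal B$ be the right side in the theorem. Combining (7) and (8) gives $\mathcal G+\frac3{16}\mathcal A\le\mathcal B$, which proves the first claim. Then (8) gives $L^2\mathcal C\le5\mathcal B$. The second claim follows from $\frac1n\sum_i\|\nabla f(x_i^t)\|^2\le2\|\nabla f(\bar x^t)\|^2+2L^2|Y^t|^2$. ∎

**Proof of Corollary 2.** A constant step has $H\le\gamma^4T^2$. With the convention $1/0=\infty$, choose
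$$\gamma=\min\Big\{\frac1{8L\tau},\ \frac1{4\sqrt{L\delta\tau T}},\ \sqrt{\frac{n\Delta}{L\sigma^2T}},\ \Big(\frac{\Delta}{L^2(\tau^2\zeta^2+\tau\sigma^2)T}\Big)^{1/3}\Big\}.\tag{9}$$
The first two entries ensure the hypotheses of Theorem 1, and the last two ensure $\mathcal B\le26\Delta$. The average is thus at most $26\Delta/(\gamma T)$. Bound $1/\gamma$ by the sum of the four reciprocals. ∎

### B.2 Diminishing step sizes

**Proof of Theorem 3.** Take $(\zeta,\delta)=(\zeta_0,L)$ and let $S=\sum_{t\ge0}\gamma_t^2$. Monotonicity gives $\gamma_t\Gamma_t\le S$, so
$$\Gamma_t\sum_{s\ge t}\gamma_s^3\le S\sum_{s\ge t}\gamma_s^2\longrightarrow0 .$$
Choose $t_0$ so that, for $t\ge t_0$, the left side is at most $H':=1/(256L^4\tau^2)$ and $\gamma_t\le1/(8L\tau)$.

*Summability.* Below, $O(1)$ denotes quantities bounded uniformly in $T$, including all contributions from $t<t_0$. The weights $u_t=\gamma_t^3\mathbb 1\{t\ge t_0\}$ satisfy the hypothesis of Lemma 7 with $H'$. Hence (6), (5), and (3) give, in turn,
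$$\mathcal D\le8H'\mathcal A+O(1),\qquad L^2\mathcal C\le\tfrac{11}{16}\mathcal A+O(1),\qquad\mathcal G+\tfrac78\mathcal A\le L^2\mathcal C+O(1).$$
Thus $\mathcal G$, $\mathcal A$, and $\mathcal C$ stay bounded as $T\to\infty$. Almost surely, the three series
$$\sum_t\gamma_t\|\nabla f(\bar x^t)\|^2,\qquad\sum_t\gamma_t\|\bar g^t\|^2,\qquad\sum_t\gamma_t|Y^t|^2$$
converge, and so does the $L^2$-bounded martingale $\sum_t\gamma_t\bar\xi^t$.

*Gradients.* Work on this event. Given $t$, let $t'$ be the first index with $\sum_{t\le s<t'}\gamma_s\ge1$. Then
$$\min_{t\le s<t'}\|\nabla f(\bar x^s)\|^2\le\sum_{s\ge t}\gamma_s\|\nabla f(\bar x^s)\|^2\to0,$$
and by Cauchy–Schwarz,
$$\max_{t\le s<t'}\|\bar x^s-\bar x^t\|\le\Big(\sum_{s\ge t}\gamma_s\|\bar g^s\|^2\Big)^{1/2}+\sup_{m\ge t}\Big\|\sum_{s=t}^m\gamma_s\bar\xi^s\Big\|\to0 .$$
Smoothness now implies $\nabla f(\bar x^t)\to0$.

*Objective values.* A nonnegative adapted sequence with $\mathbb E_tV_{t+1}\le V_t+B_t$ converges almost surely if the adapted terms $B_t\ge0$ are almost surely summable (Robbins & Siegmund, 1971). By (3), this applies to $V_t=f(\bar x^t)-\inf f$ for $t\ge t_0$.

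*Consensus.* By (6) and Cauchy–Schwarz, $r_t^2=O(\Gamma_t+1)$. Since $\gamma_t\Gamma_t\le S$, we get $\gamma_tr_t\to0$. Inequality (4) becomes
$$y_t\le L\sum_{t_0\le s<t}q_{t-s}\gamma_sy_s+o(1).$$
The coefficients sum to at most $\frac14$, so $y_t$ is bounded. Then $\gamma_sy_s\to0$, and the same inequality gives $y_t\to0$. ∎

## C The price of unbounded heterogeneity

Throughout this appendix, $d=1$, gradients are exact, and $\ell=L/4$.

### C.1 A matching lower bound

Let $x^0=0$, and fix $\varepsilon,G$ with $0<\varepsilon\le G/128$. We construct $\ell$-Lipschitz functions $\varphi_i$ with $\frac1n\sum_i\varphi_i\equiv-\varepsilon$, and set
$$f_i'(x)=\varphi_i(x)+\min\{\varepsilon,\ \ell(x-E)_+\},\qquad E=E_0+\frac{20\varepsilon}{L}+\frac{2048\,\varepsilon^2R}{LG}.$$
Here $E_0=320G/\delta$ in case (a), and $E_0=0$ in case (b). Each $f_i$ is $(L/2)$-smooth. The average $f$ is convex, has $f'=-\varepsilon$ on $(-\infty,E]$, and satisfies
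$$f(0)-\inf f=\varepsilon E+2\varepsilon^2/L.\tag{10}$$

Write $\varphi(U)=(\varphi_i(U_i))_i$. Since $f_i'\ge\varphi_i$, Lemma 8 gives
$$X^t\le U\quad\Longrightarrow\quad X^{t+1}\le W_t\big(U-\gamma_t\varphi(U)\big).\tag{11}$$

**Lemma 12.** *In setting (L), the $\varphi_i$ can be chosen so that $\bar x^t\le E$ for all $t\le T$, with $h(x)\le\delta|x|$ in case (a) and $h\le2G$ in case (b).*

*Proof.* Put $P=G/\ell$ and $\kappa=\varepsilon/\ell\le P/128$. Let $D=G/\delta$ in case (a), and $D=-3P/2$ in case (b). Let $g$ vanish on $(-\infty,D]$. On $[D,\infty)$, let it be the triangular wave of period $4P$ taking the values $0,G,-G,0$ at $D,\ D+P,\ D+3P,\ D+4P$.

Give half of the nodes $\varphi_i=-\varepsilon-g$, and the other half $\varphi_i=-\varepsilon+g$. Then $h=|g|$, which satisfies the stated bounds. Define
$$\mathcal Z=\bigcup_{j\ge0}\Big[D+4jP+\tfrac32P,\ \ D+4jP+\tfrac74P\Big].$$

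*One round.* Suppose all nodes start a round at or below some $b\in\mathcal Z$. Let $a\in[P/4,P/2]$ be the distance from $b$ to the next zero of $g$. Then
$$g(b+u)=\ell(a-u)\ \ \text{ for }0\le u\le a+P,\qquad g(b-u)\ge\ell a\ \ \text{ for }0\le u\le P .$$
Let $\eta_0,\dots,\eta_{K-1}\in(0,\frac12]$ be the step sizes of the round multiplied by $\ell$, and put
$$z_k=\sum_{j<k}\eta_j,\qquad\psi_k=z_k-1+\prod_{j<k}(1-\eta_j)\ \ge\ (z_k-1)_+ .$$
By (11) and induction, after $k$ local steps and before averaging, the two groups lie at or below
$$b+(a+\kappa)(z_k-\psi_k)\qquad\text{and}\qquad b-\min\{(a-\kappa)z_k,\ P\},$$
respectively. If the minimum equals $P$, the average of these two points is at most $b$. Otherwise it is at most
$$b+\kappa z_k-P\psi_k/8\ \le\ b+\kappa .\tag{12}$$

At the end of the round we can say more. Let $z=z_K$. The condition on the schedule gives $\sum_j\eta_jz_j=\frac12(z^2-\sum_j\eta_j^2)\ge z^2/8$. By concavity, $1-e^{-z_j}\ge\frac{z_j}{2z}\min\{z,1\}$. Therefore
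$$\psi_K=\sum_j\eta_j\Big(1-\prod_{i<j}(1-\eta_i)\Big)\ge\sum_j\eta_j(1-e^{-z_j})\ge\frac{z\min\{z,1\}}{16}.$$
For every $z>0$, we have $\kappa z-Pz\min\{z,1\}/128\le\mu:=32\kappa^2/P$. So after averaging, all nodes lie at or below $b+\mu$.

*All rounds.* Let $b_0=\min\mathcal Z$, and let $b_{j+1}$ be the smallest point of $\mathcal Z$ that is at least $b_j+\mu$. We have $0\le b_0\le7G/\delta$ in case (a), and $b_0=0$ in case (b). By induction, $X^{jK}\le b_j\mathbf 1$.

Going from one left endpoint of $\mathcal Z$ to the next covers a distance $4P$ and takes more than $P/(4\mu)$ rounds. Hence $b_j\le b_0+16\mu j$. With (12), this gives
$$\bar x^t\le b_0+16\mu R+\kappa=b_0+\frac{2048\,\varepsilon^2R}{LG}+\frac{4\varepsilon}{L}\le E .\qquad∎$$

**Lemma 13.** *The conclusion of Lemma 12 also holds in setting (G).*

*Proof.* Put $\lambda=1-\rho$. Since $\lambda\ne1$, the entries of $v$ sum to zero. Let $p^+$ and $p^-$ be the indicator vectors of $\{i:v_i\ge\frac12\}$ and $\{i:v_i\le-\frac12\}$, each rescaled to have mean one. Their entries are at most $5$. Let $v_+$ be the positive part of $v$, and let $m\le\frac12$ be its mean. Put $w=10\varepsilon/L$.

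*Construction in case (a).* Let $D=40G/\delta$. Define the vector $(\varphi_i(x))_i$ by the following table, interpolating linearly across the gaps.

| Range of $x$ | $(\varphi_i(x))_i$ |
|---|---|
| $(-\infty,0]$ | $-\varepsilon\mathbf 1$ |
| $[D,3D]$ | $Gv_+-(Gm+\varepsilon)p^-$ |
| $[4D,5D]$ | $-\varepsilon p^+$ |
| $[6D,8D-w]$ | $Gv-\varepsilon p^-$ |
| $[8D+w,\infty)$ | $Gv-\varepsilon p^+$ |

Every row has mean $-\varepsilon$ and entries of magnitude at most $5G$. The slopes have magnitude at most $10G/D=\delta/4$ in the first three gaps, and at most $5\varepsilon/(2w)=\ell$ in the last. Thus the $\varphi_i$ are $\ell$-Lipschitz. Also $h(x)\le\delta|x|/4$ for $x\le D$, and $h(x)\le5G\le\delta x$ for $x\ge D$.

*Large steps.* Let $t_1$ be the first index with $\lambda\gamma_tG<2D\rho$, or $T$ if there is none. Put $U=3D\mathbf 1-2Dv$, so that $X^0\le U$.

Checking the cases $v_i\ge0$, $-\frac12<v_i<0$, and $v_i\le-\frac12$ in the table shows that $\varphi(U)=Gv_+$. For $t<t_1$, the number $G_t=2D\rho/(\lambda\gamma_t)$ is at most $G$, so $\varphi(U)\ge G_tv$. Therefore
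$$W\big(U-\gamma_t\varphi(U)\big)\le3D\mathbf 1-\lambda(2D+\gamma_tG_t)v=U .$$
By (11), $X^t\le U\le5D\mathbf 1$ for all $t\le t_1$.

*Remaining steps.* Let $\gamma_*=2w\rho/(\lambda G)$. For $t\ge t_1$, define $U^t=(8D+o_t)\mathbf 1-s_tv$, where $s_{t_1}=2D$, $o_{t_1}=0$, and
$$s_{t+1}=\lambda(s_t+\gamma_tG),\qquad o_{t+1}=o_t+5\varepsilon\gamma_t\mathbb 1\{\gamma_t<\gamma_*\}.$$
Since the steps are nonincreasing, $0\le s_t\le2D$. Hence $U^t\ge6D\mathbf 1$, and in particular $X^{t_1}\le U^{t_1}$. There are two cases.

- If $\gamma_t\ge\gamma_*$, all earlier steps are also at least $\gamma_*$. Thus $o_t=0$ and, by induction, $s_t\ge2w$. Nodes in the support of $p^+$ have $U_i^t\le8D-w$, and nodes in the support of $p^-$ have $U_i^t\ge8D+w$. The table gives $\varphi(U^t)=Gv$.
- If $\gamma_t<\gamma_*$, we use $\varphi(U^t)\ge Gv-5\varepsilon\mathbf 1$.

In both cases $W(U^t-\gamma_t\varphi(U^t))\le U^{t+1}$. By (11), $X^t\le U^t$ for all $t\ge t_1$. Taking averages,
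$$\bar x^t\le8D+5\varepsilon T\gamma_*\le\frac{320G}{\delta}+\frac{200\,\varepsilon^2R}{LG}\le E .$$

*Case (b).* Use the vector $Gv-\varepsilon p^-$ for $x\le w$ and $Gv-\varepsilon p^+$ for $x\ge3w$, with linear interpolation. Then $h\le G+5\varepsilon\le2G$. Take $U^t=(2w+o_t)\mathbf 1-s_tv$ with $s_0=2w$, $o_0=0$, and the same recursions. We have $X^0\le U^0$. The two cases above apply with $2w$ in place of $8D$, and no upper bound on $s_t$ is needed. Hence $\bar x^t\le2w+200\varepsilon^2R/(LG)\le E$. ∎

**Proof of Theorem 4.** By Lemmas 12 and 13, $|f'(\bar x^t)|=\varepsilon$ for all $t\le T$. By (10), it remains to choose $\varepsilon\le G/128$ so that
$$\varepsilon E_0+\frac{22\varepsilon^2}{L}+\frac{2048\,\varepsilon^3R}{LG}\le\Delta .\tag{13}$$
Let $c=10^{-6}$.

In case (a), take $\varepsilon^2=c\Delta\sqrt{L\delta/R}$ and $G=\delta\Delta/(1000\varepsilon)$. Then $G/\varepsilon=1000\sqrt{\delta R/L}\ge128$. Since $\delta\le L$ and $R\ge1$, the three terms in (13) are at most $0.32\Delta$, $22c\Delta$, and $2.048\cdot10^6c^2\Delta$.

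In case (b), take $\varepsilon^2=c\min\{L\Delta,(L\Delta\zeta/R)^{2/3}\}$ and $G=\zeta/2$. The condition $\zeta^2\ge L\Delta/R$ gives $\varepsilon\le\zeta/1000\le G/128$. The three terms in (13) are at most $0$, $22c\Delta$, and $4096c^{3/2}\Delta$.

Thus (13) holds in both cases, which proves the theorem.

To obtain nonnegative $f_i$, let $\mathcal I$ be a bounded interval containing all iterates up to time $T$, and add $\frac L4\operatorname{dist}(x,\mathcal I)^2$ to every $f_i$. This preserves the trajectory, the function $h$, and the convexity of $f$, and it does not increase the initial gap. Each $f_i$ becomes $L$-smooth and coercive, so adding a constant makes it nonnegative. ∎

### C.2 Divergence under slowly decaying step sizes

**Proof of Theorem 5.** In either setting there is $v\in\{\pm1\}^n$ with zero sum such that $W_tv=\lambda_tv$ and $\lambda_t\in[0,1]$. If $s<t$ lie in the same block $\{jK,\dots,(j+1)K-1\}$, then $\lambda_s\cdots\lambda_{t-1}\ge\frac12$. Indeed, the product is $1$ for Local SGD, and it is at least $1-\rho(K-1)$ for fixed $W$.

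Let $f'(x)=\max\{-1,\min\{\ell x,1\}\}$ and $f_i(x)=f(x)+v_i\ell x^2/2$. Each $f_i$ is $(L/2)$-smooth, and $f_i'(x)\le1+v_i\ell x$. By Lemma 8, $X^t\ge m_t\mathbf 1-u_tv$, where $m_0=x^0$, $u_0=0$, and
$$m_{t+1}=m_t+\ell\gamma_tu_t-\gamma_t,\qquad u_{t+1}=\lambda_t(u_t+\ell\gamma_tm_t).$$

Consider this linear system without the term $-\gamma_t$. Let $M_{t,s}$ be its first coordinate at time $t$ when started from $(1,0)$ at time $s$, and put $M_t=M_{t,0}$. All its coefficients are nonnegative, so $M_t\ge1$ is nondecreasing and $M_t\ge M_{t,s}M_s$. By linearity,
$$\bar x^t\ge m_t=x^0M_t-\sum_{s<t}\gamma_sM_{t,s+1}\ge M_t\Big(x^0-\sum_{s\ge0}\frac{\gamma_s}{M_{s+1}}\Big).\tag{14}$$

Moreover, $M_{t+1}-M_t=\ell^2\gamma_t\sum_{s<t}\lambda_s\cdots\lambda_{t-1}\gamma_sM_s$. For large $j$, every step in block $j$ satisfies $\ell^2\gamma_t^2\ge16/(K^2(j+1))$. The block contains $K(K-1)/2\ge K^2/4$ pairs $s<t$, so
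$$M_{(j+1)K}\ge M_{jK}\Big(1+\frac2{j+1}\Big).$$
Hence $M_t$ grows at least quadratically, and the series in (14) converges. Choose $x^0$ to exceed its sum by $1/\ell$. Then $\bar x^t\ge M_t/\ell\ge1/\ell$ for all $t$, and $\bar x^t\to\infty$. Therefore $f'(\bar x^t)=1$ for all $t$, and $f(\bar x^t)\to\infty$. ∎
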